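# Nash equilibria of games with noisy memory and the arithmetic of the memory spans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when Nash equilibria exist in Dahl's two-player games with delay and noisy memory. In our examples, player $i$ observes only the changes in the Brownian noise accumulated over a moving window of length $\delta_i$. Actions and investments are unconstrained and square integrable. For a quadratic game with coupling $\kappa$ we prove a dichotomy. If $\delta_1/\delta_2$ is rational or $T<\delta_1+\delta_2$, there is a unique equilibrium for all $\kappa$ outside a locally finite set. Otherwise, for Baire-generic linear payoff terms, there is no equilibrium for any $|\kappa|\ge1$. We then classify existence completely in an explicit consumption and investment game with recursive utility. An equilibrium always exists for $T<\delta_1+\delta_2$. For $T>\delta_1+\delta_2$ it exists exactly when $\delta_1/\delta_2$ is rational. At $T=\delta_1+\delta_2$ it exists exactly when a certain continued fraction series converges.

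## 1. Introduction

This paper concerns games in which two players remember the past over different lengths of time. The noisy memory of a process $X$ with span $\delta$ is the Itô integral $\int_{t-\delta}^tX(s)\,dB(s)$, see Dahl et al. [3]. Dahl [2] introduced forward backward games in which player $i$ has a span $\delta_i$ and a filtration $\mathcal E^{(i)}$. That paper assumes that a Nash equilibrium exists, and gives maximum principles for arbitrary spans and filtrations. Under full information it also solves a consumption game in closed form, for all spans and horizons. For related maximum principles, see Zhuang [18] and Li and Shi [11].

We ask how far these results can be strengthened to existence theorems when information and memory are linked. We let each player observe only the changes in the noisy memory of the constant process $1$ over that player's own span. In our two main games, each payoff is strictly concave in the player's own control and best responses are explicit. Nevertheless, existence depends on the arithmetic of $\delta_1/\delta_2$.

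The first game is quadratic with coupling $\kappa$. A contraction argument solves it for $|\kappa|<1$. If the ratio of the spans is rational, or if $T<\delta_1+\delta_2$, we solve it for all but a locally finite set of $\kappa$. In all remaining cases the bound $|\kappa|<1$ cannot be improved at a single value: for generic square integrable data, no $|\kappa|\ge1$ admits an equilibrium. For each such $\kappa$, generic nonexistence survives the addition of linear quadratic dynamics with bounded coefficients and control in the drift.

The second game is a variant of Dahl's consumption example in which the players also invest their common wealth. We find a necessary and sufficient condition for existence, for all distinct spans and all horizons. For $T>\delta_1+\delta_2$ we also estimate the smallest equilibrium portfolio from both sides. The obstruction is therefore visible for rational spans too.

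The closest earlier work concerns quadratic games with private information. Existence under definiteness conditions goes back to Radner [15], see also Ui [17] and Miyashita and Ui [13]. Without such conditions, Lambert et al. [10] and Miyashita [12] obtain generic existence of affine equilibria in Gaussian models with finite-dimensional individual signals. Our signals are paths, and the data in our first game need not be Gaussian. Simon [16] and Hellman [5] used ergodic theory to construct Bayesian games without measurable equilibria. Hellman and Levy [6] relate existence to the structure of the common knowledge relation. We share with these papers the idea that long chains of overlapping information obstruct existence.

Several ingredients are classical. The length $\delta_1+\delta_2$ is that of the periodicity theorem of Fine and Wilf [4]. Fourier obstructions to cohomological equations over rotations appear in Petersen [14], and sums of squared partial quotients appear as variances in Beck [1]. To our knowledge, the existence criteria below are new.

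Section 2 sets up the problem, and Section 3 relates the two filtrations to a circle rotation. Sections 4 and 5 treat the two games. Section 6 considers players who also see the level of their memory.

## 2. The problem

Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_t)_{t\in[0,T]}$. Fix $0<\delta_1<\delta_2$, and put
$$L=\delta_1+\delta_2,\qquad \alpha=\delta_1/L\in(0,\tfrac12).$$
For $t\ge\delta_i$, let $\Lambda_i(t)=\int_{t-\delta_i}^t dB(s)$. The information of player $i$ is the completed $\sigma$-field
$$\mathcal E^{(i)}_t=\sigma\big(\Lambda_i(s)-\Lambda_i(\delta_i):\ \delta_i\le s\le t\big),\tag{2.1}$$
which is trivial for $t\le\delta_i$. Informally, the player sees $dB(t)-dB(t-\delta_i)$, as in a year-on-year comparison.

Let $\mathcal A_i$ be the Hilbert space of $\mathcal E^{(i)}$-adapted real processes with $\|u\|^2=E\int_0^Tu^2\,dt<\infty$, and let $\mathcal A=\mathcal A_1\times\mathcal A_2$. The orthogonal projection onto $\mathcal A_i$ is $(\Pi_iu)(t)=E[u(t)\mid\mathcal E^{(i)}_t]$.

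Given $\kappa\in\mathbb R$ and $\theta\in\mathcal A$, player $i$ maximizes
$$J_i(u)=E\int_0^T\Big(\theta_iu_i-\tfrac12u_i^2-\kappa u_1u_2\Big)dt\tag{2.2}$$
over $u_i\in\mathcal A_i$. The unique best response to $u_j$ is $\theta_i-\kappa\Pi_iu_j$. Hence $u$ is a Nash equilibrium if and only if
$$(I+\kappa K)u=\theta,\qquad K(u_1,u_2):=(\Pi_1u_2,\Pi_2u_1).\tag{2.3}$$
The operator $K$ is a self-adjoint contraction on $\mathcal A$.

**Remark 2.1.** This is the game of [2] with $X\equiv1$, with the integrand of (2.2) as BSDE generator, and with $J_i=W_i(0)$. The concavity conditions of [2, Theorem 3.1] hold trivially, and its conditional maximum principle is (2.3). Our proofs do not use the theorems of [2].

The dividing condition is
$$\delta_1/\delta_2\in\mathbb Q\quad\text{or}\quad T<\delta_1+\delta_2.\tag{R}$$

Write $\alpha=[0;a_1,a_2,\dots]$. For rational $\alpha$ the expansion is finite, and we take its last term to be at least $2$. The denominators of the convergents are $q_0=1$, $q_1=a_1$ and $q_{k+1}=a_{k+1}q_k+q_{k-1}$. They increase strictly, and $q_{k+2}\ge2q_k$. Let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$, and put $d_k=|q_k\alpha|_{\mathbb T}$. Whenever $a_{k+1}$ is defined, we have (see [9])
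$$\frac1{2q_{k+1}}\le d_k\le\frac1{q_{k+1}},\qquad |n\alpha|_{\mathbb T}\ge d_k\quad\text{for }1\le n<q_{k+1}.\tag{2.4}$$

## 3. The information spaces of the two players

By Brownian scaling we may take $L=1$, so that $\delta_1=\alpha$ and $\delta_2=1-\alpha$. We do so in this section and in all lemmas and proofs.

Fix $t\in(0,T]$. For $f\in L^2(0,t)$, put $I_t(f)=\int_0^tf(t-s)\,dB(s)$, and let $I^n_t$ be the corresponding multiple Wiener integral. An *$i$-class* is a nonempty set $(x+\delta_i\mathbb Z)\cap[0,t)$.

The variable $I_t(f)$ is orthogonal to all the variables in (2.1) exactly when $y\mapsto\int_y^{y+\delta_i}f$ is constant on $[0,t-\delta_i]$. This means that $f$ is constant on $i$-classes. Hence $\mathcal E^{(i)}_t$ is generated by $I_t(V_i)$, where $V_i$ consists of the functions with sum zero on almost every $i$-class. The projection $P_i$ onto $V_i$ subtracts the mean over each class. The formula for Gaussian conditional expectations [8, Chapter 4] gives
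$$E\big[I^n_t(F)\mid\mathcal E^{(i)}_t\big]=I^n_t(P_i^{\otimes n}F).\tag{3.1}$$

Define
$$D_t=P_1+P_2,\qquad Q_t(f)=\sum_{i=1}^2\int_0^{(t-\delta_i)^+}|f(x+\delta_i)-f(x)|^2dx.$$
A class has at most $M=1+T/\delta_1$ points. Comparing deviations from the mean with successive differences on each class, we get
$$\tfrac14Q_t(f)\le\langle f,D_tf\rangle\le M^2Q_t(f).\tag{3.2}$$

Join two points of $[0,t)$ by an edge if they differ by $\delta_1$ or $\delta_2$. Both $P_i$ act separately on each *component* of this graph. Let $R_t$ be the orthogonal projection onto $\ker D_t$. When the components are finite, $R_t$ takes the mean over each component.

Let $\tau x=x+\alpha \bmod 1$. For $t\le1$ the edges are exactly the pairs $\{x,\tau x\}\subset[0,t)$, so
$$Q_t(f)=\int_{\{x<t,\ \tau x<t\}}|f(\tau x)-f(x)|^2dx.\tag{3.3}$$
For $t<1$ we call $[t,1)$ the *hole*. A *chain* is a component $x_1,\dots,x_n$, with $x_{j+1}=\tau x_j$, lying between two successive visits of an orbit to the hole.

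**Lemma 3.1.**

(i) *If $1-t\ge3/q_k$, every component is a chain with fewer than $q_k$ points.*

(ii) *Under (R), there is a finite set $\mathcal S$ of algebraic numbers which contains the spectra of $D_t$, $P_1P_2P_1$ and $P_2P_1P_2$ for all $t\le T$.*

*Proof.* Let $p_k/q_k$ be the convergent. For $0\le j<q_k$, the point $\tau^jx$ is at distance less than $1/q_k$ from $x+jp_k/q_k$. The latter points form a grid of mesh $1/q_k$. Hence any $q_k$ consecutive orbit points meet any arc of length $3/q_k$, which proves (i).

Under (R), the components have bounded size, uniformly in $t\le T$. If $\alpha$ has denominator $q$, each of them lies in a set $x+q^{-1}\mathbb Z$. Otherwise $T<1$ and (i) applies. So on each component, $(P_1,P_2)$ is one of finitely many pairs of rational matrices. A single nonzero rational polynomial therefore annihilates the three operators for all $t$. $\square$

**Lemma 3.2.** *Let $T\ge1$ and $N\ge2$. Suppose that $j\alpha\notin\mathbb Z$ for $1\le j\le N$, and that*
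$$\varepsilon_N:=\frac{54}{\alpha^2(N^2-1)}<1.$$
*Then there is $\rho\in[1-\varepsilon_N,1)$ such that all the numbers $\pm\rho^n$, $n\ge1$, are eigenvalues of $K$.*

*Proof.* If $0<1-t<\min_{1\le j\le N}|j\alpha|_{\mathbb T}$, every $x_1\in\tau[t,1)$ starts a chain with at least $N$ points. The *type* of a chain is its sequence of edge lengths. There are countably many types. Hence one type, with $\ell\ge N$ points, occurs for a set $\mathcal Z$ of pairs $(t,x_1)$ of positive measure.

On chains of this type, $D_t$ is a fixed nonnegative definite matrix whose kernel consists of the constants. The vector $v_j=j-(\ell+1)/2$ has mean zero and squared norm $\ell(\ell^2-1)/12$. Each class consists of at most $1+1/\alpha\le3/(2\alpha)$ consecutive points of the chain, so $|P_iv|\le3/(2\alpha)$ pointwise. The Rayleigh quotient of $v$ is thus at most $\varepsilon_N$. Hence the matrix has an eigenvalue $1-\rho\in(0,\varepsilon_N]$.

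Place a corresponding eigenvector on every chain indexed by $\mathcal Z$, and put zero elsewhere. This gives a nonzero bounded measurable function $f(t,x)$ with $D_tf=(1-\rho)f$. Let $f_i=P_if$. Then $f_1+f_2=(1-\rho)f\ne0$, and applying $P_1$ and $P_2$ gives
$$P_1f_2=-\rho f_1,\qquad P_2f_1=-\rho f_2.$$
By (3.1), the pair
$$u(t)=\big(I^n_t(f_1^{\otimes n}),\ \pm I^n_t((-f_2)^{\otimes n})\big)$$
is a nonzero element of $\mathcal A$ with $Ku=\pm\rho^nu$. $\square$

## 4. Solvability of linear quadratic games with noisy memory

**Theorem 4.1.** *Consider the game (2.2) with the information (2.1).*

(a) *If $|\kappa|<1$, there is a unique Nash equilibrium for every $\theta\in\mathcal A$.*

(b) *If (R) holds, there is a locally finite set $\mathcal N$ of algebraic numbers such that, for $\kappa\notin\mathcal N$, there is a unique Nash equilibrium for every $\theta\in\mathcal A$. Suppose in addition that $T\ge L$, that $|\kappa|\ge1$, and that $\delta_1/\delta_2$ has numerator $p$ in lowest terms. Then the solution map $\theta\mapsto u$ has norm at least $p^2/162$.*

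(c) *If (R) fails, there is a dense $G_\delta$ set of $\theta\in\mathcal A$ for which the game has no Nash equilibrium for any $|\kappa|\ge1$.*

In particular, for transcendental $\kappa$ with $|\kappa|>1$, the game is solvable for every $\theta$ if and only if (R) holds. Part (a) is standard and is included for comparison.

*Proof.* (a) This follows from (2.3) and $\|K\|\le1$.

(b) Let $\mathcal S^*$ consist of $0$, $1$ and all finite products of elements of $\mathcal S\cap[0,1]$. This set is closed, and it has finitely many points in $[\varepsilon,1]$ for each $\varepsilon>0$. By (3.1), at time $t$ the operator $K^2$ acts on the $n$-th chaos of $u_i(t)$ as $(P_iP_jP_i)^{\otimes n}$, where $j\ne i$. These operators are self-adjoint with spectrum in $\mathcal S^*$. Their resolvents at any point outside $\mathcal S^*$ are therefore bounded uniformly in $n$ and $t$, so $\sigma(K^2)\subset\mathcal S^*$. We may take
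$$\mathcal N=\{\kappa\ne0:\kappa^{-2}\in\mathcal S^*\}.$$

For the norm bound, write $\alpha=p/q$ in lowest terms, so that $q\ge3$. The norm is at least $1$. Indeed, $K(u_1,0)=0$ whenever $u_1$ is centred and supported in the time interval $(\delta_1,\delta_2)$. So we may assume $p^2>162$.

With $N=q-1$ we have $N^2-1\ge q^2/3$, and hence $\varepsilon_N\le162/p^2$. Take $\rho$ from Lemma 3.2, and choose $n\ge1$ with $\rho^n\le1/|\kappa|\le\rho^{n-1}$. Then $I+\kappa K$ has the eigenvalue $1-|\kappa|\rho^n\in[0,1-\rho]$. The bound follows.

(c) Now Lemma 3.2 applies for all large $N$. The eigenvalues of $K$ are thus dense in $[-1,1]$, and $\sigma(K)=[-1,1]$. The data which admit an equilibrium for some $|\kappa|\ge1$ form the union of the sets
$$\Theta_n=\{(I+\kappa K)u:\ 1\le|\kappa|\le n,\ \|u\|\le n\}.$$
These sets are closed, by weak compactness of balls. We show that they have empty interior.

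Partition $[-1,1]$ into $m$ intervals of equal length, and let $E_1,\dots,E_m$ be the corresponding spectral projections of $K$. All of them are nonzero. By considering the interval which contains $-1/\kappa$, we see that
$$\theta\in\Theta_n\quad\Longrightarrow\quad\min_j\|E_j\theta\|\le 2n^2/m.\tag{4.1}$$
Given $\theta\in\mathcal A$ and $\varepsilon>0$, choose $v_j$ in the range of $E_j$ with $\|v_j\|=\varepsilon/\sqrt m$ and $\langle v_j,\theta\rangle\ge0$. Then $\theta'=\theta+\sum_jv_j$ satisfies $\|\theta'-\theta\|=\varepsilon$, and $\|E_j\theta'\|\ge\varepsilon/\sqrt m$ for all $j$. For large $m$, (4.1) shows that $\theta'\notin\Theta_n$. Baire's theorem completes the proof. $\square$

Adding a controlled market does not remove the obstruction. Let $\Xi(t)\in\mathbb R^5$ consist of $X(t)$, the two delayed values $X(t-\delta_i)$, and the two noisy memories $\int_{(t-\delta_i)^+}^tX\,dB$. Suppose that $X(t)=x$ for $t\le0$, and that
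$$dX=(b_0+b\cdot\Xi+\nu\cdot u)\,dt+(\sigma_0+\sigma\cdot\Xi)\,dB.$$
Add to (2.2) the term
$$E\Big[\int_0^T\big(\Phi_i(t,\Xi)+u\cdot\Psi_i(t,\Xi)\big)dt+\varphi_i(X(T))\Big].$$
Here $\Phi_i(t,\cdot)$ and $\varphi_i$ are polynomials of degree at most two, and $\Psi_i(t,\cdot)$ is affine. All coefficients are bounded and deterministic. The filtrations remain those in (2.1).

**Corollary 4.2.** *Suppose that (R) fails, and fix $|\kappa|\ge1$. In every such game, the set of $\theta\in\mathcal A$ which admit a Nash equilibrium is meagre.*

*Proof.* Put $|u|_1=\int_0^T(E|u(t)|^2)^{1/2}dt$. The map $u\mapsto\Xi$ is affine. By the Itô isometry and Gronwall's lemma, its linear part $\Xi^u$ satisfies $\sup_tE|\Xi^u(t)|^2\le C|u|_1^2$. The first order conditions for an equilibrium therefore have the form
$$(I+\kappa K+\Gamma)u=\theta+\theta^0,\qquad|\langle\Gamma u,v\rangle|\le C|u|_1|v|_1,$$
with a fixed $\theta^0\in\mathcal A$ and a fixed linear operator $\Gamma$. If $v$ is supported in a time interval of length $\varepsilon$, then $\|\Gamma^*v\|\le C\sqrt\varepsilon\,\|v\|$.

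The operator $K$ commutes with restriction to time intervals, so each of its eigenvalues has an eigenvector with such a support. Its eigenvalues approach $-1/\kappa$. Hence $I+\kappa K+\Gamma^*$ is not bounded below, and $I+\kappa K+\Gamma$ is not onto. By the open mapping theorem, its range is meagre. $\square$

## 5. Consumption and investment with respect to recursive utility

We now turn to a game with explicit Gaussian data. The players share a fund $X$. Player $i$ consumes at the relative rate $c_i$ and invests a fraction $\pi_i$ of the fund in a risky asset. Its risk premium is the Ornstein–Uhlenbeck process
$$\mu(t)=\int_0^te^{-\beta(t-s)}dB(s),\qquad\beta>0.$$
Put $\pi=\pi_1+\pi_2$, and let $X(t)=x>0$ for $t\le0$. The fund and the recursive utilities satisfy
$$
\begin{aligned}
dX&=X\big[(\pi\mu-c_1-c_2)\,dt+\pi\,dB\big],\\
dW_i&=-\big[r_iW_i+\eta_i\ln X(t-\delta_i)+\ln(c_iX)\big]dt+Z_i\,dB,\qquad W_i(T)=\ln X(T),
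\end{aligned}\tag{5.1}
$$
where $r_i\in\mathbb R$ and $\eta_i\ge0$. Compared with [2, Section 6], we have added investment and a terminal utility. We have omitted the jumps and the logarithm of the noisy memory, which is undefined when that memory is negative.

A control is admissible if $\pi_i\in\mathcal A_i$, and if $c_i>0$ is $\mathcal E^{(i)}$-adapted with $E\int_0^T(c_i+|\ln c_i|)\,dt<\infty$. The payoff is $J_i=W_i(0)$, defined by the usual formula for a linear BSDE:
$$J_i=E\Big[e^{r_iT}\ln X(T)+\int_0^Te^{r_it}\big(\eta_i\ln X(t-\delta_i)+\ln(c_iX)\big)dt\Big].$$
Itô's formula for $\ln X$ and Fubini's theorem give
$$J_i=\text{const}+E\int_0^T\Big[e^{r_it}\ln c_i-m_i(t)\big(c_1+c_2+\tfrac12(\mu-\pi)^2\big)\Big]dt,$$
where
$$m_i(t)=e^{r_iT}+\int_t^Te^{r_is}\big(1+\eta_i\mathbf 1_{\{s\ge t+\delta_i\}}\big)ds.$$
Hence the controls form a Nash equilibrium if and only if, for $i=1,2$,
$$c_i(t)=e^{r_it}/m_i(t),\qquad\Pi_i(\mu-\pi_1-\pi_2)=0.\tag{5.2}$$
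Under full information one may take $\pi_1=\pi_2=\mu/2$. This gives a closed form equilibrium for all spans and horizons, as in [2].

Under the information (2.1), let $U$ be the infimum of $\|\pi_1\|^2+\|\pi_2\|^2$ over all Nash equilibria. Put $U=\infty$ if there are none.

**Theorem 5.1.** *Consider the game (5.1) with the information (2.1).*

(a) *If $T<\delta_1+\delta_2$, a Nash equilibrium exists.*

(b) *If $T=\delta_1+\delta_2$, a Nash equilibrium exists if and only if*
$$\sum_k\frac{a_{k+1}^2}{q_k}<\infty.\tag{5.3}$$

(c) *If $T>\delta_1+\delta_2$, a Nash equilibrium exists if and only if $\delta_1/\delta_2$ is rational. Moreover,*
$$c\sum_ka_k^2\ \le\ 1+U\ \le\ C\sum_ka_k^2,$$
*where $c,C>0$ depend only on $\beta$, $L$, $T$ and an upper bound for $\delta_2/\delta_1$.*

Condition (5.3) holds for almost every $\alpha$, and it fails for every Liouville number. If $\alpha$ has denominator $q$, then $q\le\prod_k(1+a_k)$, so the sum in (c) is at least $\ln q$.

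The proof uses three lemmas. In them, $c$ and $C$ denote constants of the kind described in (c), which may change from line to line. Put $h(x)=e^{-\beta x}$, so that $\mu(t)=I_t(h)$, and define
$$g_t=h-R_th,\qquad e(t)=\sup_{f\notin\ker D_t}\frac{|\langle g_t,f\rangle|^2}{\langle f,D_tf\rangle},$$
with $e(t)=0$ if $D_t=0$. Allowing complex $f$ does not change the supremum. It can be taken over a countable set of functions, so $e$ is measurable. By (3.2), we may replace the denominator by $Q_t(f)$ at the cost of constants.

**Lemma 5.2.** $U=\int_0^Te(t)\,dt$.

*Proof.* By (3.1), projecting $\pi_1$ and $\pi_2$ onto the first Wiener chaos preserves (5.2) and does not increase their norms. So we may take $\pi_i(t)=I_t(f_i)$, with $f_i=f_i(t,\cdot)\in V_i$. The portfolio condition in (5.2) then says that $h-f_1-f_2\in\ker D_t$. Since $V_i\perp\ker D_t$, it is equivalent to
$$f_1+f_2=g_t\quad\text{for almost every }t.\tag{5.4}$$
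If (5.4) holds, then $\langle g_t,f\rangle=\sum_i\langle f_i,P_if\rangle$. Cauchy–Schwarz gives $e(t)\le\|f_1\|^2+\|f_2\|^2$, so $U\ge\int_0^Te$.

Conversely, suppose that $\int_0^Te<\infty$. For square integrable $f(t,x)$, consider the map
$$(P_1f,P_2f)\mapsto\int_0^T\langle g_t,f(t,\cdot)\rangle\,dt.$$
It is a well defined linear functional of norm at most $(\int_0^Te)^{1/2}$. Its Riesz representative $(f_1,f_2)$ solves (5.4) and has squared norm at most $\int_0^Te$. $\square$

**Lemma 5.3.** *Let $T\ge1$. Then*
$$c\sum_k\frac{a_{k+1}^2}{q_k}\ \le\ 1+\int_0^1e(t)\,dt\ \le\ C\sum_k\frac{a_{k+1}^2}{q_k}.$$

*Proof.* *Upper bound.* We use the Denjoy–Koksma inequality [7, Chapter VI]. If $h$ has bounded variation on the circle and $q_k$ is the denominator of a convergent of $\alpha$, then
$$\Big|\sum_{j=0}^{q_k-1}h(\tau^jx)-q_k\int_0^1h\Big|\le\operatorname{Var}h.$$
For our $h$, the variation on the circle is at most $2$. By the greedy algorithm, every $j\le q_{k+1}$ is a sum of at most $s_k:=a_1+\dots+a_{k+1}$ denominators. Hence the sum of $h-\int_0^1h$ over any $j\le q_{k+1}$ consecutive orbit points has modulus at most $2s_k$.

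Let $3/q_{k+1}\le1-t<3/q_k$. If $\alpha$ is rational and $q_{k+1}$ is its denominator, enlarge this range to $0<1-t<3/q_k$. These ranges cover $0<t<1$. By Lemma 3.1(i), or by periodicity in the enlarged range, each component consists of $n\le q_{k+1}$ consecutive orbit points $x_1,\dots,x_n$.

The partial sums $G_j=\sum_{l\le j}g_t(x_l)$ thus satisfy $|G_j|\le4s_k$ and $G_n=0$. Summation by parts gives
$$\sum_{j\le n}g_t(x_j)f(x_j)=-\sum_{j<n}G_j\big(f(x_{j+1})-f(x_j)\big).$$
Integrating over the components and using (3.3), we get $|\langle g_t,f\rangle|^2\le16s_k^2Q_t(f)$. Therefore $\int_0^1e\le C\sum_ks_k^2/q_k$. Finally,
$$\frac{s_k}{\sqrt{q_k}}=\sum_{l\le k}\frac{a_{l+1}}{\sqrt{q_l}}\sqrt{\frac{q_l}{q_k}},\qquad\frac{q_l}{q_k}\le2^{-(k-l-1)/2}.$$
Young's convolution inequality yields the upper bound.

*Lower bound.* Fix a nonzero function $\phi\ge0$ in $C_c^\infty(0,\frac12)$. Let $A\ge4$ be a constant to be chosen, and let $k$ satisfy $a_{k+1}\ge A$. With $\{\cdot\}$ denoting the fractional part, consider
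$$\frac1{4q_k}\le1-t\le\frac1{2q_k},\qquad f(x)=\phi'(\{q_kx\}).\tag{5.5}$$
On the hole we have $\{q_kx\}\ge\frac12$, so $f$ vanishes there. Integration by parts gives
$$\langle h,f\rangle=\frac{\beta}{q_k}\int_0^1h(x)\,\phi(\{q_kx\})\,dx\ge\frac c{q_k}.$$

Along an orbit, $q_kx$ moves modulo $1$ in equal steps of size $d_k\le1/(Aq_k)$. Consider a maximal run of consecutive orbit points with $\{q_kx\}\in(0,\frac12)$. It avoids the hole, so it lies in one component. It has at least $1/(4d_k)$ points. The sum of $f$ over the run is $d_k^{-1}$ times a Riemann sum for $\int\phi'=0$, so its modulus is at most $\int|\phi''|$.

Since $f$ vanishes outside these runs, $|R_tf|\le Cd_k$. For $A$ large enough,
$$\langle g_t,f\rangle=\langle h,f\rangle-\langle h,R_tf\rangle\ge\frac{c}{2q_k}.$$
Also $Q_t(f)\le\|\phi''\|_\infty^2d_k^2$ by (3.3). Hence $e(t)\ge c(q_kd_k)^{-2}\ge c\,a_{k+1}^2$ on the time interval in (5.5).

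These intervals have length $1/(4q_k)$. They are disjoint for the indices under consideration, because $A\ge4$. The other indices contribute at most $A^2\sum_k1/q_k\le C$ to the series. $\square$

**Lemma 5.4.** *For $1\le t\le T$,*
$$c\sum_ka_k^2\le1+e(t)\le C\sum_ka_k^2.$$

*Proof.* Let $q$ be the denominator of $\alpha$, with $q=\infty$ if $\alpha$ is irrational. A function in $\ker D_t$ has period $1=\delta_1+\delta_2$, and its restriction to $[0,1)$ is $\tau$-invariant. So $\ker D_t$ consists of the constants if $q=\infty$, and of the functions of period $1/q$ otherwise.

Let $\bar h$ be the mean of $h$ on $[0,t)$. If $q=\infty$, then $R_th=\bar h$. Otherwise $R_th(x)$ is the mean of $h$ over $(x+q^{-1}\mathbb Z)\cap[0,t)$, and it has at most two monotone pieces in each period. In both cases,
$$|R_th-\bar h|\le C/q,\qquad\operatorname{Var}g_t\le C.\tag{5.6}$$
Write $\hat g(n)=\int_0^tg(x)e^{-2\pi inx}dx$. Then $|\hat g_t(n)|\le C/|n|$ for $n\ne0$, and $\hat g_t(n)=0$ if $n\alpha\in\mathbb Z$.

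*Upper bound.* Given $f$, let $f^\circ=\sum_nz_ne^{2\pi inx}$ be the $1$-periodic extension of $f|_{[0,1)}$. A shift by $1$ is a shift by $\delta_1$ followed by a shift by $\delta_2$. Hence $\|f-f^\circ\|^2\le CQ_t(f)$ on $[0,t)$. By (3.3),
$$Q_t(f)\ge Q_1(f)\ge16\sum_n|z_n|^2|n\alpha|_{\mathbb T}^2.$$
Cauchy–Schwarz now gives
$$e(t)\le C+C\sum_{n\ge1,\ n\alpha\notin\mathbb Z}\frac1{n^2|n\alpha|_{\mathbb T}^2}.$$

Split the range $q_k\le n<q_{k+1}$ into its intersections with the blocks $[jq_k,(j+1)q_k)$, $j\ge1$. By (2.4), the points $n\alpha$ from one block are at least $1/(2q_k)$ apart on the circle, and each is at least $1/(2q_{k+1})$ away from $0$. The block thus contributes at most $Cq_{k+1}^2/(jq_k)^2$. Summing over $j$ gives at most $Ca_{k+1}^2$. If $q<\infty$, each block $[jq,(j+1)q)$ with $j\ge1$ contributes at most $C/j^2$. This proves the upper bound.

*Lower bound.* Let $f=\sum_kz_ke^{2\pi iq_kx}$ be a finite sum over indices with $d_k>0$. Parseval's identity gives $Q_t(f)\le C\sum_kd_k^2|z_k|^2$. Optimizing over the $z_k$, we find that for every $g\in L^2(0,t)$,
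$$\sup_{f\notin\ker D_t}\frac{|\langle g,f\rangle|^2}{\langle f,D_tf\rangle}\ \ge\ c\sum_{k:\,d_k>0}\frac{|\hat g(q_k)|^2}{d_k^2}.\tag{5.7}$$

Put $v=1-\bar h$ and $w=\bar h-h(t)$. Since $h$ is decreasing and strictly convex, $1>v>w>0$. By compactness, $v^2-w^2\ge c$ for $t\in[1,T]$. For $\omega=2\pi n$ with $n\ge1$, direct integration gives
$$i\omega(\beta+i\omega)\,\widehat{(h-\bar h)}(n)=(i\omega v-\beta\bar h)+e^{-i\omega t}(i\omega w+\beta\bar h).$$
The modulus of the right side is at least
$$\sqrt{\omega^2v^2+\beta^2\bar h^2}-\sqrt{\omega^2w^2+\beta^2\bar h^2}\ \ge\ \frac{\omega^2(v^2-w^2)}{2(\omega+\beta)}.$$
Together with (5.6), this gives $|\hat g_t(n)|\ge c/n-C/q$. So there is a constant $A>1$ such that $|\hat g_t(n)|\ge c/(2n)$ for $1\le n\le q/A$. By (5.7) and (2.4),
$$e(t)\ge c\sum_{k:\,q_k\le q/A}a_{k+1}^2.$$
If $q=\infty$, no index is missing. Otherwise, the indices with $q/A<q_k<q$ are bounded in number, and each of them has $a_{k+1}\le A$. $\square$

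*Proof of Theorem 5.1.* Under (R), Lemma 3.1(ii) bounds the positive spectrum of $D_t$ away from zero, uniformly in $t$. So $e$ is bounded, and Lemma 5.2 gives (a). Part (b) follows from Lemmas 5.2 and 5.3. The estimate in (c) follows from Lemmas 5.2–5.4. Finally, $\sum_ka_k^2$ is finite exactly when $\alpha$ is rational. $\square$

## 6. Observing the level of the memory

In (2.1), the players do not see the initial value of their memory. The arithmetic obstruction remains if they do.

**Proposition 6.1.** *Replace (2.1) by the completion of $\sigma(\Lambda_i(s):\delta_i\le s\le t)$.*

(i) *Theorem 4.1(c) and Corollary 4.2 remain true.*

(ii) *The game (5.1) has a Nash equilibrium if (R) holds. It has none if $\delta_1/\delta_2$ is irrational and $T>\delta_1+\delta_2$.*

*Proof.* The space $V_i$ is replaced by $V_i+\mathbb R\chi_i$. Here $\chi_i=\mathbf 1_{[0,\delta_i)}$ for $t\ge\delta_i$, and $\chi_i=0$ otherwise. Write $\chi=(\chi_1,\chi_2)$.

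(i) For $t\ge\delta_i$, the new orthogonal direction is $\zeta_i=\chi_i-P_i\chi_i$, which is the reciprocal of the size of the $i$-class. On chains of a fixed type, it depends only on the position in the chain.

In the proof of Lemma 3.2, multiply the eigenvector on the chain $(t,x_1)$ by a sign. Choose the sign to be positive on the first half, by measure, of each $t$-section of $\mathcal Z$, and negative on the second half. Then $f_1$ and $f_2$ are orthogonal to $\zeta_1$ and $\zeta_2$, so the new projections act on them as $P_1$ and $P_2$ do. Thus Lemma 3.2 still holds, and the proofs of both results apply unchanged.

(ii) Assume (R). Let $b(t)\in\mathbb R^2$ be the minimizer of $\|R_t(h-b\cdot\chi)\|$ of least norm. We claim that $b$ is bounded. The vector $y(x)=R_t\chi(x)$ takes its values in a finite set independent of $t$, and $|R_th|\le1$.

Suppose first that the Gram matrix of $y$ is invertible. By Cramer's rule and the Cauchy–Binet formula, $b(t)$ is an average, with weights $\det(y(x),y(x'))^2$, of the solutions of the nonsingular systems
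$$b\cdot y(x)=R_th(x),\qquad b\cdot y(x')=R_th(x').$$
These solutions are uniformly bounded. If the Gram matrix has rank one, $b(t)$ is an average of the bounded vectors $R_th(x)\,y(x)/|y(x)|^2$ over points with $y(x)\ne0$. If it has rank zero, $b(t)=0$. This proves the claim.

Put $\tilde h=h-b\cdot\chi$. The inverse of $D_t$ on its range is a fixed polynomial in $D_t$, by Lemma 3.1(ii). Hence
$$f_i=b_i\chi_i+P_iD_t^{-1}(\tilde h-R_t\tilde h)$$
is measurable in $t$ and has bounded norm. The residual is $h-f_1-f_2=R_t\tilde h$. It is orthogonal to $V_i$, and also to $\chi_i$ by the choice of $b$. So $\pi_i(t)=I_t(f_i)$ satisfies (5.2).

Now let $\alpha$ be irrational and $T>1$, and suppose that an equilibrium exists. Project it onto the first chaos as before. For almost every $t>1$, the residual $h-f_1-f_2$ lies in $\ker D_t$, so it is constant. It is also orthogonal to $\chi_1$, so it is zero. Thus $g=h-b\cdot\chi$ belongs to $V_1+V_2$ for some $b\in\mathbb R^2$, and the left side of (5.7) is finite. However,
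$$|\hat h(q_k)|\ge\frac{1-e^{-\beta t}}{\beta+2\pi q_k},\qquad|\hat\chi_i(q_k)|\le\frac{d_k}{q_k}.$$
So $|\hat g(q_k)|\ge c/q_k$ for large $k$, and the right side of (5.7) is infinite. This is a contradiction. $\square$

For this larger information we make no claim about Theorem 4.1(b). Nor do we treat the game (5.1) with an irrational ratio at $T=\delta_1+\delta_2$.

## 7. Conclusion

The existence of an equilibrium, which is assumed in [2], does not follow from concavity once each player's information is tied to that player's memory. For the information (2.1), the quadratic game is solvable for all data at some coupling $|\kappa|\ge1$ exactly when the spans are commensurable or the horizon is shorter than their sum. In the consumption and investment game, the same sum is the critical horizon. At and beyond it, the continued fraction of $\delta_1/(\delta_1+\delta_2)$ determines whether an equilibrium exists and controls how large its portfolios must be.
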